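# Dynamic clustering on the line: a one-pass proof for fixed $k$ and $T$

Claude

*Autonomous unpublished manuscript*

In dynamic $k$-clustering, $n$ moving points are split into $k$ groups at each of $T$ time steps, and one pays for the diameters of the groups and for every change of group. Fernandes, Oshiro and Schabanel showed that the problem is polynomial on the line for fixed $k$ and $T$, and stated a running time of $O(n^{2kT+1}k^2T/k!^{T+1})$. We replace their enumeration and their reconstruction lemma by a single pass over the input. This gives a smaller exponent, at the price of more memory. It yields their bound, with an absolute constant, for all $k$, all $T$ and all $n\ge k\sqrt{k!}$. For smaller $n$, we show that the count behind their bound can be false, and we recover the bound whenever that count is true. A separate algorithm gives it for $n\ge100k^3T$. We do not prove it for all $k\le n$.

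## 1 Introduction

When a network evolves, clustering each snapshot separately may produce groups that change at every step. A natural remedy is to charge for these changes. Fernandes, Oshiro and Schabanel [5] added such a charge to the sum-of-diameters objective of [3]. Related models, based on distances to facilities [4] or on radii [2], have been studied through approximation algorithms.

The main theorem of [5] states that, for points on the line, an optimal solution can be found in time
$$O\big(n^{2kT+1}k^2T/k!^{T+1}\big).\tag{1}$$
Its proof, the only one we know of, has two levels. An outer loop enumerates the extreme points of all the clusters at all times. For each choice, a lemma, stated there without proof, rebuilds a best clustering by dynamic programming.

Our approach has one level. We assign the points one by one, and among partial solutions that look the same to the remaining points we keep only the cheapest. The only geometric fact behind its correctness is how an interval grows when a point is added. Describing a cluster by its extreme points is the idea of [5]. Keeping one partial solution per state is classical dynamic programming, as in the scheduling algorithms of Horowitz and Sahni [7].

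**Our results.** Theorem 3 gives (1), with an absolute constant, for every $k$, every $T$ and every $n\ge k\sqrt{k!}$. For fixed $k$ and $T$, it lowers the exponent of $n$ from $2kT+1$ to $2kT-k-2T+3$. Unlike an enumeration, it stores a table whose size is comparable to its running time. The whole proof consists of Fact 1 and Section 3.1.

Section 3.2 deals with $k$ large compared with $n$. Our algorithm meets (1) whenever the two counting estimates of [5] are true (Fact 4). One of them can fail, for instance for $k=30$ and $n=1000$ (Fact 5). A second algorithm restores (1) for $n\ge100k^3T$ (Theorem 6). If (1) is read as a uniform claim over all $k\le n$, then we fall short of it in the remaining cases, and so does the argument of [5].

## 2 Dynamic $k$-clustering problem

### 2.1 Definition

The input consists of positions $p_i^t\in\mathbb R$ for $i\in[n]$ and $t\in[T]$, an integer $1\le k\le n$, and a real $c>0$. A *dynamic $k$-clustering* gives each pair $(i,t)$ a label $\lambda(i,t)\in[k]$. Its *clusters* are the sets $C_l^t=\{i:\lambda(i,t)=l\}$, which may be empty. We want to minimize the *cost*
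$$\sum_{t,l}\operatorname{diam}\{p_i^t:i\in C_l^t\}\;+\;c\cdot\#\{(i,t):t<T,\ \lambda(i,t)\ne\lambda(i,t+1)\},$$
where $\operatorname{diam}\emptyset=0$. At each time, the points are ordered from left to right, with ties broken by index.

We use a unit-cost RAM with initially blank memory. Arithmetic on coordinates and on array addresses takes constant time. Our addresses have $O(kT\log n)$ bits.

### 2.2 Patterns

Split the ordered set $[n]$ into $k$ labelled clusters. The *pattern* of this partition lists, for each label, the leftmost and rightmost points of the cluster, or says that it is empty. For example, $(\{1,3,5\},\{2,4\})$ and $(\{1,5\},\{2,3,4\})$ have the same pattern. Let $N$ be the number of patterns.

**Fact 1** *We have $N\le k^2n^{2k-2}$. An ordered set of fewer than $n$ points has at most $N$ patterns.*

*Proof.* Write a pattern as $(a_l,b_l)_{l\in[k]}\in[n]^{2k}$, using $(n,1)$ for an empty cluster. Some $a_l$ equals $1$ and some $b_{l'}$ equals $n$, which gives the bound. For the second claim, adding a new rightmost point to the cluster of the old one maps patterns to patterns injectively. ∎

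## 3 Exact algorithms for the line

### 3.1 One pass over the points

Number the points so that $p_1^1\le\dots\le p_n^1$, and list the pairs $(i,t)$ point by point:
$$(1,1),\dots,(1,T),\ (2,1),\dots,(2,T),\ \dots,\ (n,1),\dots,(n,T).$$
A *prefix* is a labelling of an initial part of this list. Its clusters and its cost are defined as above, using only the labelled pairs. Its *signature* consists of:

- its last label;
- the rightmost point, if any, of each cluster at time $1$;
- its pattern at each time $t\ge2$.

**Lemma 2** *When the next pair $(i,t)$ receives label $l$, the increase in cost and the new signature are determined by $i$, $t$, $l$ and the old signature.*

*Proof.* The diameter of $C_l^t$ grows by the distance from $p_i^t$ to the interval spanned by that cluster, or by $0$ if the cluster was empty. Its new extreme points are found among the old ones and $i$. If $t=1$, then $i$ comes after all the earlier points, so only the rightmost point is needed. Finally, we pay $c$ exactly when $t>1$ and $l$ differs from the last label. ∎

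**Theorem 3** *For all $k\le n$ and all $T$, an optimal dynamic $k$-clustering on the line can be computed in time*
$$O\big(nk^2T\cdot n^k\cdot N^{T-1}\big),\qquad\text{where } N\le k^2n^{2k-2}.$$
*This is polynomial in $n$ for fixed $k$ and $T$. For $n\ge k\sqrt{k!}$, it is $O(n^{2kT+1}k^2T/k!^{T+1})$. The hidden constants are absolute.*

*Proof.* Start from the empty prefix and repeat the following round $nT$ times.

> Extend each stored prefix by each of the $k$ labels, and keep one cheapest extension for each signature.

Then output the cheapest stored labelling.

After round $j$, every prefix of length $j$ is matched by a stored prefix with the same signature and no greater cost. Indeed, this holds for $j=0$, and by Lemma 2 a match is preserved when both prefixes receive the same next label. So the output is optimal.

In a given round, the set of labelled pairs is fixed. By Fact 1, there are at most $k(n+1)^kN^{T-1}\le e\,k\,n^kN^{T-1}$ signatures, and each is extended in $k$ ways. An extension takes constant time: a signature, written in base $n+1$, serves as an array address, and at most three of its digits change. Each round has its own array and a list of its occupied cells. A cell holds a cost and a pointer to the parent prefix. The first bound follows, and it absorbs the initial sorting.

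If $n\ge k\sqrt{k!}$, then $N\le n^{2k}/k!$ and $n^k\ge k^k\,k!^{k/2}\ge k!^2$. Hence
$$n^kN^{T-1}\le\frac{n^{2k}}{k!^2}\Big(\frac{n^{2k}}{k!}\Big)^{T-1}=\frac{n^{2kT}}{k!^{T+1}}.\qquad∎$$

### 3.2 Facts on large numbers of clusters

Let $N_1$ be the number of patterns up to renaming the clusters. The factorials in (1) come from two estimates made in [5], which in our notation read
$$N_1\le n^{2k}/k!^2\qquad\text{and}\qquad N\le n^{2k}/k!.\tag{2}$$
The one-pass algorithm gives everything that these estimates give.

**Fact 4** *For all $k\le n$ and all $T$, the algorithm of Theorem 3 can be run in time $O(nk^2T\,N_1N^{T-1})$. It therefore meets (1) whenever (2) holds.*

*Proof.* At time $1$, allow a label $l>1$ only if $C_{l-1}^1$ is already nonempty. Every solution can be renamed to obey this rule, and the rule depends only on the signature, so the algorithm remains correct. The clusters at time $1$ are now sorted by leftmost point, with the empty ones last. Thus at most one pattern from each renaming class occurs at time $1$. The injection in Fact 1 commutes with renaming, so each round has at most $N_1$ such classes. ∎

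However, (2) does not always hold. The count $k!\binom nk^2$ used in [5] chooses the left ends, the right ends and one permutation. When intervals overlap, two permutations are needed: one to pair the ends, and one to label the pairs.

**Fact 5** *If $n\ge4k$ and $n^2<k!/8^{k-1}$, then $N>n^{2k}/k!$. This happens for $k=30$ and $n=1000$.*

*Proof.* Take disjoint pairs from $\{2,\dots,n-1\}$ as clusters $2,\dots,k$, and put all the other points in cluster $1$. Different choices give different patterns, so
$$N\ge\frac{(n-2)(n-3)\cdots(n-2k+1)}{2^{k-1}}\ge\frac{n^{2k-2}}{8^{k-1}}>\frac{n^{2k}}{k!}.$$
For the example, $30!/8^{29}>1.7\cdot10^6$. ∎

This refutes the estimate, but not the bound (1). We can recover (1) in part of this range by treating many choices of extreme points at once. The proof combines the two-level scheme of [5] with the partition of Overmars and Yap [8]. Exponents have been halved in a similar way for maximum-weight boxes [1], and for several rectangles with arbitrary incidence weights [6].

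**Theorem 6** *For $n\ge2kT$, an optimal dynamic $k$-clustering on the line can be computed in time $O\big(n^2k^2T(50nkT)^{kT}\big)$. For $n\ge100k^3T$, this is within (1), with an absolute constant.*

*Proof.* Let $x=(a_l^t,b_l^t)_{l,t}$ be a vector of $V=2kT$ variables, each ranging over the points. Call $l$ *allowed* for $(i,t)$ if $a_l^t\preceq i\preceq b_l^t$ in the order at time $t$. Fix $M$ larger than the cost of the solution with a single cluster. Let $g_i(x)$ be the least price of a sequence of $T$ labels for point $i$, where each change costs $c$ and each label that is not allowed costs $M$. This is a shortest path through $T$ layers of $k$ vertices. Hence
$$F(x)=\sum_{t,l}\big|p^t_{b_l^t}-p^t_{a_l^t}\big|+\sum_i g_i(x)$$
can be evaluated in time $O(nk^2T)$.

The extreme points of an optimal clustering, with an arbitrary $a_l^t=b_l^t$ for each empty cluster, give $\min F\le\mathrm{OPT}<M$. Conversely, if $F(x)<M$, the shortest paths use only allowed labels and form a clustering of cost at most $F(x)$. So it suffices to minimize $F$.

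Put $s=\lceil\sqrt{n/V}\,\rceil\le2\sqrt{n/V}$. We restrict the variables, one after another, to *runs* of consecutive points. For a variable of time $t$, cut the order at time $t$ after every $s$-th point. Also cut just before and just after each point of the runs already chosen. Then branch over the resulting runs. There are at most
$$n/s+1+2(V-1)s\le5\sqrt{nV}$$
branches. This partitions $[n]^V$ into at most $(50nkT)^{kT}$ cells, each a product of runs. Within a cell, the runs with at least two points are pairwise disjoint.

Fix a cell. The comparison of a point $i$ with a variable is constant unless the run of that variable contains $i$ and another point. So $g_i$ depends on at most one variable. In a term $|p^t_{b_l^t}-p^t_{a_l^t}|$, either one variable is constant, or the two runs are disjoint and the difference does not change sign. Thus $F$ is a sum of functions of one variable on the cell, and optimizing each variable once finds its minimum there. This takes at most $Vs\le2n$ evaluations, which also absorbs the time for sorting and for generating the cell. The first bound follows.

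Finally, let $y=n/(50k^3T)\ge2$. Since $k!^{T+1}\le k^{2kT}$, the ratio of our bound to (1) is at most
$$n\,y^{-kT}=50k^3T\,y^{1-kT}\le100k^3T\,2^{-kT}=O(1).\qquad∎$$

## 4 Conclusion

For fixed $k$ and $T$, dynamic clustering on the line is solved in polynomial time by one pass that remembers the extreme points of the clusters and the last label. The bound (1) holds when $n\ge k\sqrt{k!}$, when $n\ge100k^3T$, and whenever the estimates (2) are true. We leave open whether it holds uniformly for all $k\le n$.
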